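\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{Identification of NMF by logit constraints on an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume criteria identify a nonnegative matrix factorization (NMF) through zero entries. Minimum volume needs them in the coefficient matrix and maximum volume needs them in the basis matrix, so neither recovers strictly positive basis vectors from highly mixed data. Latent budget analysis has long offered an alternative, in which the coefficients follow a multinomial logit model in known covariates, but it has not been known which designs make this model identifiable. In this paper we show that for $K\ge3$ basis vectors the answer is governed by the residual degrees of freedom $d$ of the design. For \emph{every} design and almost all logit slopes, there are finitely many solutions if $d\ge K+1$, and infinitely many if $d\le K-1$ and the basis is positive. The solution is unique if $d\ge 2K+2\lceil\log_2(K-1)\rceil$. The basis matrix only needs full rank, and the data may be mixed to any degree. For $K=2$, no such bound exists. For designs with an additive factor we also give a closed-form solution. The results apply to time-allocation tables, grain-size distributions and multiclass logistic regression with misclassified outcomes.
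\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) describes each column of a data matrix as a mixture of a few basis vectors \cite{lee,gillis}. With sum-to-one constraints it is known as latent budget analysis in the social sciences and as end-member analysis in geology \cite{review}. In the noiseless setting, a matrix $\bm X\in\R_+^{I\times J}$ of rank $K$ is written as
\begin{equation}\label{eq:nmf}
\bm X=\bm M\bm H,\qquad \bm M\in\R_+^{I\times K},\quad \bm H\in\R_+^{K\times J},
\end{equation}
with basis matrix $\bm M$ and coefficient matrix $\bm H$.

The factors are generally not determined by $\bm X$, because $(\bm M\bm S,\bm S^{-1}\bm H)$ has the same product. Apart from scaling, $\bm S$ has $K(K-1)$ free parameters. Minimum-volume NMF fixes them by minimizing $\det(\bm M^T\bm M)$ subject to $\bm H^T\bm 1=\bm 1$, and it recovers the true factors when $\bm H$ is sufficiently scattered \cite{fu2015,lin}. This excludes highly mixed data, where $\bm H$ has no zeros. For such data, Qi, Chen and van der Heijden \cite{qi} proposed to maximize the determinant, and proved recovery when $\bm M^T$ is sufficiently scattered.

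The need for zeros has thereby moved from $\bm H$ to $\bm M$. Suppose that both factors are strictly positive. Then $\bm S=\bm I+\varepsilon(\bm I-\bm 1\bm 1^T/K)$ is feasible for small $\varepsilon$ of either sign, and its determinant is $(1+\varepsilon)^{K-1}$. Hence the true factorization is not even a local optimum of either criterion. Highly mixed sediments with overlapping lognormal end members are of this kind.

Often, however, the columns of $\bm X$ come with a design. In the time-allocation table analyzed in \cite{qi}, they are cross-classified by gender, age and year. Van der Heijden, Mooijaart and de Leeuw \cite{vdh} proposed in 1992 to let $\bm H$ follow a multinomial logit model in such variables; see also \cite{dayton}. A recent review \cite{review} lists this proposal among the ways of seeking uniqueness, and notes that no sufficient condition for uniqueness has been provided.

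There is an obvious guess. A design with $d$ residual degrees of freedom imposes $(K-1)d$ equations on $\bm H$, and these could fix $K(K-1)$ parameters once $d\ge K$. But such counts are known to fail in latent class models \cite{goodman}, and Section~\ref{sec:main} shows that this one fails for $K=2$, however large $d$ is. Moreover, the design cannot be assumed generic. Factorial designs, grids and incomplete tables are fixed by the study, and they have many linear dependencies and symmetries.

In this paper, we prove that for $K\ge3$ the count is correct, to within one degree of freedom, for every design. If $d\ge K+1$, then for almost all slopes the model is locally identifiable and has finitely many solutions. About twice as many degrees of freedom make the solution unique. Neither factor needs a zero entry.

The closest earlier result is that of Duan et al.\ \cite{duan} on logistic regression with a misclassified binary outcome, which is the case $I=K=2$ of our model. They characterize global identifiability, for all parameter values, when the design is a Cartesian product, and they state the multiclass case as an open problem. Identifiability theorems for mixtures of experts \cite{jiang} use covariates that range over a continuum. Those for latent class models \cite{allman}, with or without covariates \cite{ouyang}, use several conditionally independent responses. Here there is one response and a finite design. To our knowledge, no condition covering arbitrary finite designs was known.

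Section~\ref{sec:main} states the model and the main theorem. Section~\ref{sec:alg} gives a closed-form solution for designs with an additive factor. Section~\ref{sec:ex} works out two applications, and Section~\ref{sec:concl} concludes. The proofs are in the supplementary sections.

\section{Uniqueness theorem for logit-constrained NMF}\label{sec:main}

A \emph{design} is a list of distinct points $\bm z_1,\dots,\bm z_J\in\R^p$ that affinely span $\R^p$. This is no restriction: redundant covariates can be dropped, and repeated points give proportional columns of $\bm X$ in the model below. The coordinates may be measurements, dummy variables or interactions. Let $L\subseteq\R^J$ be the row space of the matrix with columns $(1,\bm z_j^T)^T$. The \emph{residual degrees of freedom} of the design are
\[
d=J-\dim L=J-p-1 .
\]

\emph{Logit-constrained NMF} is problem \eqref{eq:nmf} with the further constraint
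\begin{equation}\label{eq:logit}
\bm H(k,j)=\exp\big(a_k+b_j+\bm\gamma_k^T\bm z_j\big)
\end{equation}
for some unknown $a_k,b_j\in\R$ and slopes $\bm\gamma_k\in\R^p$. We call such an $\bm H$ a \emph{logit matrix}. Equivalently, $\bm H$ is positive and the rows of $\log\bm H$ are congruent modulo $L$. If $\bm H^T\bm 1=\bm 1$, the $b_j$ are normalizing constants and \eqref{eq:logit} is the multinomial logit model. Small slopes put all columns of $\bm H$ close to one interior point of the simplex, so the model includes arbitrarily highly mixed data.

\begin{definition}
Two solutions are equivalent if they differ by a permutation and a positive scaling of the $K$ components. A solution is essentially unique if every solution is equivalent to it \cite{gillis}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $K\ge3$ and fix any design with $J\ge K$. There is a set of Lebesgue measure zero in $\R^{p\times K}$, depending only on $K$ and the design, with the following property. Let $\bm H$ be a logit matrix whose slopes $\bm\Gamma=(\bm\gamma_1,\dots,\bm\gamma_K)$ lie outside this set, and let $\bm M\ge0$ have rank $K$. Then $\bm X=\bm M\bm H$ has rank $K$, and its logit-constrained NMF behaves as follows.
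\begin{enumerate}
\item[(i)] If $d\le K-1$ and $\bm M>0$, there are infinitely many inequivalent solutions.
\item[(ii)] If $d\ge K+1$, there are finitely many inequivalent solutions. Moreover, rescalings of the components are the only first-order perturbations of $(\bm M,\bm H)$ within the model that leave $\bm X$ unchanged.
\item[(iii)] If $d\ge 2K+2\lceil\log_2(K-1)\rceil$, the solution $(\bm M,\bm H)$ is essentially unique.
\end{enumerate}
The conclusions of (ii) also hold for $d=K$ in either of two cases: no $p+1$ design points lie on a hyperplane, or $\bm z_i+\bm z_j=\bm z_{i'}+\bm z_{j'}$ holds only when $\{i,j\}=\{i',j'\}$.
\end{theorem}

\noindent The proof is given in Supplementary A--C. Part (ii) is local identifiability in the sense of \cite{goodman}. It shows that the latent budget model, where $\bm M$ and $\bm H$ have unit column sums, has exactly $K(I-1)+(K-1)(p+1)$ free parameters under the logit constraint. This is the number needed for the degrees of freedom of a goodness-of-fit test.

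The assumption $K\ge3$ is necessary. Take $K=2$ and the design $\{\bm 0,\pm\bm e_1,\dots,\pm\bm e_p\}$, for which $d=p$. Scale the rows of $\bm H$ so that their ratio is $r=\exp((\bm\gamma_2-\bm\gamma_1)^T\bm z)$. Multiplying $\bm H$ on the left by $\left(\begin{smallmatrix}1&\varepsilon\\ \varepsilon&1\end{smallmatrix}\right)$ replaces $r$ by $(r+\varepsilon)/(1+\varepsilon r)$. This map commutes with $r\mapsto1/r$, so the new log-ratio is an odd function on the design. Every odd function on this design is linear. Thus for $\bm M>0$ there is a continuum of inequivalent solutions, whatever the value of $d$.

The main difficulty in the proof is the following. An infinitesimal change of basis $\bm I+\varepsilon\bm A$ respects the model when the $K$ vectors
\[
\Big(\sum_{l\ne k}A_{kl}\,e^{a_l-a_k}\,e^{(\bm\gamma_l-\bm\gamma_k)^T\bm z_j}\Big)_{j=1}^J,\qquad k=1,\dots,K,
\]
are congruent modulo $L$. There are $K(K-1)$ exponents but only $K$ slopes to choose, and nothing is known about the position of $L$. We send the slopes to infinity one at a time. The limiting equations are no longer those of a logit model, so we introduce a larger family of linear systems that is closed under this operation, and use induction within that family. To pass from finiteness to uniqueness, we compare the tangent spaces at two solutions. That last idea is borrowed from rigidity theory \cite{connelly} and tensor identifiability \cite{chiantini}.

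\section{A simple approach for solving logit-constrained NMF}\label{sec:alg}

Theorem~\ref{thm:main} does not describe the exceptional slopes or construct the solution. For many designs we can give an explicit condition and a formula. Suppose that the design contains $K+1$ pairs of points with a common difference:
\begin{equation}\label{eq:pairs}
\bm z_{j_i'}-\bm z_{j_i}=\bm\delta,\qquad i=1,\dots,K+1 .
\end{equation}
This happens when one factor enters additively and two of its levels are observed at $K+1$ common settings of the other factors. Moving by $\bm\delta$ multiplies the $k$th coefficient by $e^{\bm\gamma_k^T\bm\delta}$, up to normalization. The basis vectors are therefore eigenvectors of a linear map that can be computed from the data. Algorithm~\ref{alg} does this. It combines the classical determination of a projective map from $K+1$ points with the eigenvector method for three-way arrays \cite{leurgans}.

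\begin{algorithm}[h]
\caption{Logit-constrained NMF from paired columns.}\label{alg}
\KwIn{$\bm X$, $K$, and pairs $(j_i,j_i')$ satisfying \eqref{eq:pairs}.}
\KwOut{$\bm M$ and $\bm H$.}
Set $\bm X_0=\bm X(:,[j_1,\dots,j_K])$ and $\bm X_1=\bm X(:,[j_1',\dots,j_K'])$\;
Solve $\bm X_0\bm r=\bm X(:,j_{K+1})$ and $\bm X_1\bm r'=\bm X(:,j'_{K+1})$\;
Compute a matrix $\bm V$ of eigenvectors of $\bm X_0^\dagger\bm X_1\diag(r_1'/r_1,\dots,r_K'/r_K)$\;
Let $\bm M$ be $\bm X_0\bm V$ with columns scaled to sum to one, and set $\bm H=\bm M^\dagger\bm X$\;
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $K\ge2$, and let $(\bm M,\bm H)$ be a logit-constrained NMF of a matrix $\bm X$ of rank $K$.
\begin{enumerate}
\item[(i)] Assume that \eqref{eq:pairs} holds, that the numbers $\bm\gamma_k^T\bm\delta$ are distinct, and that any $K$ of the $K+1$ columns $\bm X(:,j_i)$ are linearly independent. Then the solution is essentially unique, and Algorithm~\ref{alg} returns it.
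\item[(ii)] Let $p=1$. The solution is essentially unique if $J\ge2K$, and also if $J\ge K+2$ and the design is equally spaced. It is not essentially unique if $J\le K+1$ and $\bm M>0$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Supplementary D. Part (ii) has no exceptional slopes. For $K=2$ it reduces to the four-point condition of \cite[Lemma~1]{duan}.

\section{Applications}\label{sec:ex}

This section evaluates the bounds for two kinds of data considered in \cite{qi}. The statements concern the noiseless model; we do not fit the datasets.

\subsection{Sedimentary geology: Grain-size distributions}

Applying Theorem~\ref{thm:main} to $\bm X^T$ puts the constraint on the basis matrix. Let $y_i$ be the logarithm of the $i$th grain size, and suppose that
\[
\bm M(i,k)=w_i\,c_k\exp\big(-(y_i-\mu_k)^2/2\sigma_k^2\big).
\]
The unknown positive weights $w_i$ are arbitrary. They may represent a common parent distribution or an instrument response, so the end members need not be lognormal or even unimodal. Then $\bm M^T$ is a logit matrix for the design $\bm z_i=(y_i,y_i^2)^T$. Here $d=I-3$, and no three design points are collinear.

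Take $I=28$ size classes, as in \cite{qi}. For almost all $(\mu_k,\sigma_k)$, the end members are unique within this family for $3\le K\le9$, and are determined up to finitely many possibilities for $3\le K\le25$. The abundance matrix only needs rank $K$.

\subsection{Social science: Time allocation}

The $J=30$ groups of the time-allocation table form a $2\times5\times3$ design in gender, age and year. Table~\ref{tab} gives the bounds for three logit models.

\begin{table}[h]
\centering
\caption{Ranges of $K\ge3$ covered by Theorem~\ref{thm:main} for the $2\times5\times3$ design. In addition, $K$ cannot exceed the number $I$ of activities.}\label{tab}
\begin{tabular}{l|c|c|c|c}
\hline
Logit model & $d$ & Unique & Finitely many & Infinitely many\\
\hline
Main effects & 22 & $K\le8$ & $K\le21$ & $K\ge23$\\
Gender $\times$ age $+$ year & 18 & $K\le6$ & $K\le17$ & $K\ge19$\\
All two-way interactions & 8 & $K=3$ & $K\le8$ & $K\ge9$\\
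\hline
\end{tabular}
\end{table}

The last row uses the case $d=K$ of the theorem. There a nonzero vector in $L^\perp$ is a table whose two-way margins vanish, so it has at least eight nonzero cells. This rules out a nontrivial relation $\bm z_i+\bm z_j=\bm z_{i'}+\bm z_{j'}$.

The dimensionality used in \cite{qi} is $K=3$. For this value, the absence of a three-way interaction on the logit scale is by itself enough to make the latent budgets unique, for almost all slopes.

\section{Conclusion}\label{sec:concl}

This paper shows that a logit constraint on one factor identifies NMF without zero entries, however mixed the data are. For $K\ge3$ and every design, $K$ residual degrees of freedom are necessary and $K+1$ are sufficient for local identifiability at almost all slopes, and $2K+2\lceil\log_2(K-1)\rceil$ are sufficient for uniqueness. Taking $\bm M$ to be an invertible misclassification matrix gives the same conclusions for multiclass logistic regression with misclassified outcomes.

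Two cases remain open. We have not decided $d=K$ for all designs, and we do not know whether the bound for uniqueness can be lowered to $K+1$ for all designs. We also give no quantitative error bounds under noise, where the accuracy must deteriorate as the columns of $\bm H$ approach one another.

\section*{Supplementary A: Proof of Theorem 1}

We write $[n]=\{1,\dots,n\}$. Products, quotients and functions of vectors are taken entrywise. We use three standard facts.

\begin{enumerate}
\item[(F1)] Let $c_1,\dots,c_r$ be distinct real numbers, and let $P_1,\dots,P_r$ be polynomials of degree less than $s$, not all zero. Then $\sum_iP_i(\xi)e^{c_i\xi}$ has at most $sr-1$ real zeros \cite[Part V]{polya}. In particular, a square matrix $(e^{c_i\xi_j})$ with distinct $c_i$ and distinct $\xi_j$ is nonsingular.
\item[(F2)] Let the coefficients of a homogeneous linear system be real analytic functions on $\R^n$. If the system has only the zero solution at one point, then the same holds at almost every point, because some maximal minor is a nonzero analytic function.
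\item[(F3)] Call a set or map \emph{definable} if it is described by a first-order formula in real polynomials and $\exp$. This structure is o-minimal \cite{wilkie}, which has the following consequences \cite{dries}. A definable subset of $\R^n$ either has an interior point, or has dimension less than $n$ and measure zero. Discrete definable sets are finite. Definable maps do not increase dimension, and they preserve it if their fibers are finite. A definable family of nonempty sets has a definable selection. A definable map on a nonempty open set is $C^1$ on some nonempty open subset.
\end{enumerate}

Let $\bm x\in\R^J$ have distinct entries, let $\Omega\subseteq\R^J$ be a linear subspace, and let $\bm g\in\R^K$. For $s\in\{1,2\}$, consider the following linear system in the coefficients of polynomials $A_{kl}$, $k\ne l$, of degree less than $s$:
\begin{equation}\label{eq:star}
\text{for every }\bm\omega\in\Omega,\qquad
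\Big\langle\bm\omega,\ \sum_{l\ne k}A_{kl}(\bm x)\,e^{(g_l-g_k)\bm x}\Big\rangle
\quad\text{is the same for all }k\in[K].
\end{equation}
The theorem rests on two propositions, which are proved in Supplementary B and C.

\begin{proposition}\label{prop:one}
Let $s=1$, $K\ge3$ and $\dim\Omega\ge K+1$. For almost every $\bm g$, system \eqref{eq:star} has only the zero solution. The same holds if $\Omega=L^\perp$ has dimension $K$, the design satisfies one of the two conditions at the end of Theorem~\ref{thm:main}, and $x_j=\bm\theta^T\bm z_j$ with $\bm\theta$ outside a finite union of hyperplanes.
\end{proposition}

\begin{proposition}\label{prop:two}
Let $s=2$, $K\ge3$ and $\dim\Omega\ge2K+2\lceil\log_2(K-1)\rceil$. For almost every $\bm g$, system \eqref{eq:star} has only the zero solution.
\end{proposition}

\medskip
\noindent\textbf{Step 1: From one direction to all slopes.} Translate the design so that $\bm z_1=\bm 0$. Choose $\bm\theta$ outside a finite union of hyperplanes, so that in particular the numbers $x_j=\bm\theta^T\bm z_j$ are distinct. Then $\bm x\in L$ and $x_1=0$. For a logit matrix with rows $\bm h_1,\dots,\bm h_K$, consider the system
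\begin{equation}\label{eq:starH}
\text{the vectors }\ \sum_{l\ne k}A_{kl}(\bm x)\,\bm h_l/\bm h_k,\quad k\in[K],\ \text{ are congruent modulo }L .
\end{equation}
The $b_j$ cancel and the $a_k$ only rescale the unknowns, so whether there is a nonzero solution depends only on $\bm\Gamma$. For $\bm\gamma_k=g_k\bm\theta$, the system is \eqref{eq:star} with $\Omega=L^\perp$, which has dimension $d$. By (F2) and the propositions, \eqref{eq:starH} has only the zero solution for almost every $\bm\Gamma$. This holds with $s=1$ under the assumptions of (ii), including the two cases with $d=K$, and with $s=2$ under those of (iii). By (F1) and (F2), $\bm H$ also has rank $K$ for almost every $\bm\Gamma$.

\medskip
\noindent\textbf{Step 2: Solutions as fibers.} Let $\cP$ be the set of logit matrices of rank $K$ whose first column is $\bm 1$. As coordinates, take the logarithms of the other entries of the first row, together with the differences $\bm\gamma_k-\bm\gamma_1$. They identify $\cP$ with an open subset of full measure in $\R^N$, where
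\[
N=J-1+(K-1)p .
\]
Let $\pi(\bm H)$ be the row space of $\bm H$, represented by its orthogonal projector. Then $\pi$ is an analytic and definable map from $\cP$ to a Grassmannian of dimension $K(J-K)$.

Every solution for $\bm X=\bm M\bm H$ can be rescaled so that its coefficient matrix $\bm H'$ lies in $\cP$, and we may assume $\bm H\in\cP$. Since $\bm X$ has rank $K$, we have $\pi(\bm H')=\pi(\bm H)$, and $\bm H'$ determines the basis matrix. Conversely, if $\bm M>0$, every $\bm H'$ in this fiber that is close to $\bm H$ gives a solution. Two elements of the fiber give equivalent factorizations exactly when they differ by a row permutation.

Positive scalings of columns $2,\dots,J$ map fibers to fibers. Hence the properties of fibers proved below depend only on the differences $\bm\gamma_k-\bm\gamma_1$. By Fubini's theorem, it suffices to prove them for almost every $\bm H\in\cP$.

\medskip
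\noindent\textbf{Step 3: Proof of (i).} The inequality $N>K(J-K)$ is equivalent to $d<K$. Since $\pi$ is analytic, the rank of its differential is locally constant outside a null set. By the constant rank theorem, the fiber through any point outside this set is locally a manifold of dimension at least $N-K(J-K)>0$.

\medskip
\noindent\textbf{Step 4: Proof of (ii).} If $\dot{\bm H}$ is tangent to the logit matrices at $\bm H$, then the vectors $\dot{\bm h}_k/\bm h_k$ are congruent modulo $L$. Suppose also that $\dot{\bm H}=\bm A\bm H$. Since $\bm 1\in L$, the off-diagonal entries of $\bm A$ solve \eqref{eq:starH} with $s=1$. So $\bm A$ is diagonal for almost every $\bm H$.

The equation $\dot{\bm M}\bm H+\bm M\dot{\bm H}=\bm 0$ implies $\dot{\bm H}=\bm A\bm H$ and $\dot{\bm M}=-\bm M\bm A$ for some $\bm A$. This proves the statement about first-order perturbations.

The kernel of $d\pi$ consists of the tangent vectors of the form $\bm A\bm H$. On $\cP$ these satisfy $\bm A\bm 1=\bm 0$, so a diagonal $\bm A$ is zero. Hence the definable set $\mathcal B$ on which $d\pi$ is not injective has dimension less than $N$. The restriction of $\pi$ to $\cP\setminus\mathcal B$ has discrete fibers, which are finite by (F3). Therefore
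\[
\dim\big(\pi^{-1}(\pi(\mathcal B))\setminus\mathcal B\big)\le\dim\pi(\mathcal B)<N .
\]
For almost every $\bm H$, the whole fiber thus avoids $\mathcal B$, and so it is finite.

\medskip
\noindent\textbf{Step 5: Proof of (iii).} Consider the definable set of those $\bm H\in\cP$ whose fiber contains a matrix that is not a row permutation of $\bm H$. Suppose that it is not null. By (F3), on some open set there is a $C^1$ map $\sigma$ selecting such a matrix, so that $\pi\circ\sigma=\pi$. In this open set, choose $\bm H\notin\mathcal B$ for which \eqref{eq:starH} with $s=2$ has only the zero solution. Write $\bm H'=\sigma(\bm H)=\bm T\bm H$.

By the chain rule, the image of $d\pi$ at $\bm H$ is contained in its image at $\bm H'$. The former has dimension $N$, so the two images are equal.

Let $\bm D=\diag(1,2,\dots,K)$. The curve $\tau\mapsto\big(\bm H'(k,j)e^{\tau kx_j}\big)_{k,j}$ lies in $\cP$ for small $\tau$ and has velocity $\bm D\bm H'\diag(\bm x)$. Multiplying the curve by $\bm T^{-1}$ does not change its row spaces. Since the two images are equal, $\cP$ therefore has a tangent vector at $\bm H$ of the form
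\[
\dot{\bm H}=\bm B\bm H\diag(\bm x)+\bm A\bm H,\qquad \bm B=\bm T^{-1}\bm D\bm T .
\]
For this vector,
\[
\dot{\bm h}_k/\bm h_k=A_{kk}\bm 1+B_{kk}\bm x+\sum_{l\ne k}(A_{kl}\bm 1+B_{kl}\bm x)\,\bm h_l/\bm h_k .
\]
The first two terms lie in $L$. Thus the off-diagonal entries solve \eqref{eq:starH} with $s=2$, and $\bm B$ is diagonal. From $\bm D\bm T=\bm T\bm B$, each column of $\bm T$ is an eigenvector of $\bm D$, and so has a single nonzero entry. Since $\bm T\bm 1=\bm 1$, the matrix $\bm T$ is a permutation matrix. This contradicts the choice of $\sigma$. \qed

\section*{Supplementary B: Proof of Proposition 1}

In this section $d=\dim\Omega$. For the first assertion we may pass to a subspace and assume $d=K+1$.

\medskip
\noindent\textbf{Step 1: A basis of $\Omega$.} For $\bm\omega\ne\bm 0$, let $\alpha(\bm\omega)$ and $\beta(\bm\omega)$ be the smallest and largest $x_j$ with $\omega_j\ne0$. Choose a basis of $\Omega$ that minimizes the sum of the lengths $\beta-\alpha$; this is the minimal-span basis of coding theory \cite{ks}. If two basis vectors had the same $\alpha$, or the same $\beta$, subtracting a multiple of the shorter from the longer would reduce the sum. Hence we can number and scale the basis $\bm\omega_1,\dots,\bm\omega_d$ so that
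\[
\beta_1<\dots<\beta_d,\qquad \alpha_1,\dots,\alpha_d\ \text{are distinct},
\]
and the entry of $\bm\omega_i$ at $\beta_i$ is one. The functions $f_i(g)=\langle\bm\omega_i,e^{g\bm x}\rangle$ then satisfy
\begin{equation}\label{eq:asym}
e^{-\beta_ig}f_i(g)\to1\quad(g\to+\infty),\qquad
e^{-\alpha_ig}f_i(g)\to c_i\ne0\quad(g\to-\infty).
\end{equation}
Steps 2--5 use only these properties of the basis.

\medskip
\noindent\textbf{Step 2: A family of systems.} Let $1\le k\le n\le d$ and $\cT\subseteq[d]$. The system $\cE(k,n,\cT)$ has unknown scalars $A_{ml}$, for distinct $m,l\in[k]$, and $t_j$, for $j\in\cT$. We put $t_j=0$ for $j\notin\cT$. For each $m\in[k]$ the system has a block of $n$ equations:
\begin{align}
\sum_{l\ne m}A_{ml}f_i(g_l-g_m)&=t_i\qquad(i<n),\label{eq:low}\\
\sum_{l\ne m}A_{ml}f_n(g_l-g_m)&=\sum_{j\ge n}t_j\,e^{(\beta_j-\beta_n)g_m}.\label{eq:top}
\end{align}
Call the system \emph{rigid} if it has only the zero solution for almost every $(g_1,\dots,g_k)$. By (F2), one such point is enough. System \eqref{eq:star} is equivalent to $\cE(K,d,[d])$, with $t_i$ the common value belonging to $\bm\omega_i$.

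For $k=1$ the left-hand sides are zero. Thus $\cE(1,n,\cT)$ is rigid whenever $\cT$ has at most one element $j\ge n$.

\medskip
\noindent\textbf{Step 3: Removing one component.}

\begin{lemma}\label{lem:red}
Let $2\le k\le n$.
\begin{enumerate}
\item[(a)] If $\cE(k-1,n-1,\cT)$ is rigid, then so is $\cE(k,n,\cT)$.
\item[(b)] Let $\cN\subseteq[n]$ have $k$ elements. Call $j\in\cT$ visible if $\min(j,n)\in\cN$, and give it the weight
\[
w_j=\alpha_j\quad(j<n),\qquad w_j=\alpha_n+\beta_j-\beta_{n-1}\quad(j\ge n).
\]
Suppose that the largest weight of a visible index is attained at a single index $j^*$. If $\cE(k-1,n-1,\cT\setminus\{j^*\})$ is rigid, then so is $\cE(k,n,\cT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix distinct $g_1,\dots,g_{k-1}$ at which the smaller system has only the zero solution, and put $g_k=\lambda$. Suppose that $\cE(k,n,\cT)$ has a nonzero solution for a sequence $\lambda\to\infty$. Define
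\[
t_j'=t_j\quad(j<n),\qquad t_j'=-e^{-(\beta_n-\beta_{n-1})\lambda}\,t_j\quad(j\ge n),
\]
and let $\bm y$ be the vector of all $t_j'$ and all $A_{ml}$ with $m,l<k$. For every $\mathcal I\subseteq[n]$ with $k-1$ elements, \eqref{eq:asym} and (F1) give
\begin{equation}\label{eq:minor}
\det\big(f_i(g_l-\lambda)\big)_{i\in\mathcal I,\,l<k}
=\big(C_{\mathcal I}+o(1)\big)\exp\Big(-\lambda\sum_{i\in\mathcal I}\alpha_i\Big),\qquad C_{\mathcal I}\ne0 .
\end{equation}

For large $\lambda$ we have $\bm y\ne\bm 0$. Otherwise \eqref{eq:top} would give $A_{mk}=0$ for $m<k$, and block $k$ together with \eqref{eq:minor} would give $A_{kl}=0$ for $l<k$. Scale the solution so that $\|\bm y\|=1$, and pass to a subsequence along which $\bm y$ converges.

For $m<k$, solve \eqref{eq:top} for $A_{mk}$ and substitute into \eqref{eq:low}. With $l$ running over $[k-1]\setminus\{m\}$, this gives, for $i<n$,
\[
\sum_{l}A_{ml}f_i(g_l-g_m)
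=t_i-\frac{f_i(\lambda-g_m)}{f_n(\lambda-g_m)}
\Big(\sum_{j\ge n}t_je^{(\beta_j-\beta_n)g_m}-\sum_lA_{ml}f_n(g_l-g_m)\Big).
\]
The quotient equals $(1+o(1))e^{(\beta_i-\beta_n)(\lambda-g_m)}$. So the right-hand side is $t_i'+o(1)$ for $i<n-1$, and for $i=n-1$ it is
\[
\sum_{j\ge n-1}t_j'\,e^{(\beta_j-\beta_{n-1})g_m}+o(1).
\]
The limit of $\bm y$ is therefore a nonzero solution of $\cE(k-1,n-1,\cT)$. In case (a) this is a contradiction.

In case (b), take the equations of block $k$ that are indexed by $\cN$. They are $k$ consistent equations in the $k-1$ unknowns $A_{kl}$, so their augmented matrix has determinant zero. Their right-hand sides are $t_i'$ for $i<n$, and $-\sum_{j\ge n}t_j'e^{(\beta_j-\beta_{n-1})\lambda}$ for $i=n$. Expand the determinant along this column, use \eqref{eq:minor}, and multiply by $\exp(\lambda\sum_{i\in\cN}\alpha_i)$. The result is
\[
\sum_{j\text{ visible}}\big(C_j'+o(1)\big)\,e^{\lambda w_j}\,t_j'=0,\qquad C_j'\ne0 .
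\]
Hence $t'_{j^*}\to0$. The limit of $\bm y$ is then a nonzero solution of $\cE(k-1,n-1,\cT\setminus\{j^*\})$, which is again a contradiction.
\end{proof}

\noindent\textbf{Step 4: Small index sets.}

\begin{lemma}\label{lem:small}
The system $\cE(k,k,\cT)$ is rigid if $|\cT|\le1$. It is also rigid if $k\ge3$, $\cT\subseteq[k]$ and $|\cT|=2$.
\end{lemma}

\begin{proof}
If $|\cT|\le1$, Lemma~\ref{lem:red}(a) reduces the system to $\cE(1,1,\cT)$, which is rigid.

Now let $\cT=\{i,j\}$ with $i<j\le k$. By Lemma~\ref{lem:red}(a), it suffices that $\cE(n,n,\cT)$ be rigid for some $n$ with $2\le n\le k$. By Lemma~\ref{lem:red}(b) with $\cN=[n]$ and the first assertion, this holds if $i$ and $j$ have different weights for that $n$. If $j<k$, take $n=k$. If $i\ge2$, take $n=i$.

There remains $\cT=\{1,k\}$. Here $n=k$ or $n=2$ works unless
\[
\alpha_1=\alpha_k+\beta_k-\beta_{k-1}=\alpha_2+\beta_k-\beta_1 .
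\]
Since $k\ge3$, these equalities imply $\alpha_2<\alpha_k<\alpha_1$. For $\cT\subseteq[k]$, the system $\cE(k,k,\cT)$ involves only $f_1,\dots,f_k$ and treats them symmetrically, because the right-hand side of \eqref{eq:top} is $t_k$. Its rigidity is unchanged if we replace each $f_i(g)$ by $f_i(-g)/c_i$, which replaces $(\alpha_i,\beta_i)$ by $(-\beta_i,-\alpha_i)$. After renumbering, the last function is the one that had the smallest $\alpha_i$. That was neither $f_1$ nor $f_k$, so we are in the case $j<k$.
\end{proof}

\noindent\textbf{Step 5: The case $d=K+1$.} We pass through systems $\cE(k,k+1,\cT)$ with $|\cT|=k+1$, starting from $k=K$ and $\cT=[d]$. Put $\cT_0=\cT\cap[k]$. Initially $|\cT_0|=K\ge3$.

As long as $|\cT_0|\ge3$, apply Lemma~\ref{lem:red}(b) with $\cN=[k]$. The visible indices are those in $\cT_0$, and their weights $\alpha_j$ are distinct. So the index in $\cT_0$ with the largest $\alpha_j$ is deleted, and $k$ decreases by one. Each step lowers $|\cT_0|$ by one or two. We therefore stop at a system with $k\ge2$ and $|\cT_0|\in\{1,2\}$, and it suffices to prove that this system is rigid.

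Suppose first that $|\cT_0|=1$ or $k\ge3$. Equations \eqref{eq:low} form the system $\cE(k,k,\cT_0)$, which is rigid by Lemma~\ref{lem:small}. So for almost every $\bm g$, all $A_{ml}$ vanish, as do the $t_j$ with $j\in\cT_0$. Equations \eqref{eq:top} now say that an exponential sum with $|\cT\setminus\cT_0|\le k$ terms vanishes at $g_1,\dots,g_k$. By (F1), the remaining $t_j$ vanish as well.

Suppose finally that $k=2$ and $\cT_0=\{1,2\}$. The index $d\ge4$ is never deleted, so $\cT=\{1,2,d\}$. The index $3$ was deleted while $1$ was in $\cT_0$, so $\alpha_3>\alpha_1$. Apply Lemma~\ref{lem:red}(b) with $\cN=\{1,3\}$. The visible indices are $1$ and $d$, and
\[
w_d=\alpha_3+\beta_d-\beta_2>\alpha_1=w_1 .
\]
This leaves $\cE(1,2,\{1,2\})$, which is rigid by Step 2.

\medskip
\noindent\textbf{Step 6: The two cases with $d=K$.} Apply Lemma~\ref{lem:red}(b) with $\cN=[n]$, for $k=n=K,K-1,\dots,2$. If the largest weight is never tied, we reach $\cE(1,1,\cT)$ with $|\cT|=1$, which is rigid. A tie requires
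\begin{equation}\label{eq:tie}
\alpha_i+\beta_{n-1}=\alpha_n+\beta_j\qquad\text{for some }i<n\le j .
\end{equation}

Suppose that no $p+1$ design points lie on a hyperplane. Order the points by $x_j$, and take as basis of $L^\perp$ the affine dependencies among $p+2$ consecutive points. Each involves all of its $p+2$ points. So both $\alpha_i$ and $\beta_i$ increase with $i$, and \eqref{eq:tie} is impossible.

Suppose instead that the pairwise sums of design points are distinct. For $\bm\theta$ outside a finite union of hyperplanes, the same is true of the $x_j$. Then \eqref{eq:tie} would force $\beta_j\in\{\alpha_i,\beta_{n-1}\}$, whereas $\beta_j$ exceeds both numbers. \qed

\section*{Supplementary C: Proof of Proposition 2}

Put $D(K)=2K+2\lceil\log_2(K-1)\rceil$. We use induction on $K$, for all $\Omega$ at once. For a basis as in Step 1 of Supplementary B and any function $F$,
\begin{equation}\label{eq:tilt}
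e^{-\lambda\beta_i}\big\langle\bm\omega_i,\ e^{\lambda\bm x}F(\bm x)\big\rangle\to F(\beta_i)\qquad(\lambda\to\infty).
\end{equation}

\noindent\textbf{Step 1: The case $K=3$.} Here $\dim\Omega\ge8$. Fix $g_1\ne g_2$. Choose a four-dimensional subspace $\Omega'\subseteq\Omega$ orthogonal to the four vectors $e^{\pm(g_2-g_1)\bm x}$ and $\bm xe^{\pm(g_2-g_1)\bm x}$. Comparing $k=1$ with $k=2$ in \eqref{eq:star} gives
\[
\big\langle\bm\omega,\ e^{g_3\bm x}\big(A_{13}(\bm x)e^{-g_1\bm x}-A_{23}(\bm x)e^{-g_2\bm x}\big)\big\rangle=0\qquad(\bm\omega\in\Omega').
\]
These are four equations in four coefficients. By \eqref{eq:tilt} for $\Omega'$ and by (F1), their rescaled matrix has a nonsingular limit as $g_3\to\infty$. By (F2) and Fubini's theorem, for almost every $\bm g$ every solution has $A_{13}=A_{23}=0$. Permuting the indices gives the same conclusion for all $A_{kl}$.

\medskip
\noindent\textbf{Step 2: Two groups of components.} For $K\ge4$, let $m=\lceil(K+1)/2\rceil$, $n=K-m$ and $d_0=D(m)$. Then
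\[
3\le m<K,\qquad n+1\le m,\qquad D(K)=d_0+2n+2 .
\]
Write $g_{m+l}=\lambda+v_l$ for $l\in[n]$. For $k\le m$, put
\[
P_k(\xi)=\sum_{l\le m,\ l\ne k}A_{kl}(\xi)e^{(g_l-g_k)\xi},\qquad
Q_k(\xi)=\sum_{l=1}^nA_{k,m+l}(\xi)e^{(v_l-g_k)\xi}.
\]
Let $\|P\|$ and $\|Q\|$ be the Euclidean norms of the two lists of polynomial coefficients. System \eqref{eq:star} includes the equations
\begin{equation}\label{eq:PQ}
\big\langle\bm\omega_i,(P_k-P_1)(\bm x)\big\rangle+\big\langle\bm\omega_i,e^{\lambda\bm x}(Q_k-Q_1)(\bm x)\big\rangle=0\qquad(k\le m,\ i\le D(K)).
\end{equation}

\noindent\textbf{Step 3: The second group.} Put $\xi_i=\beta_{d_0+i}$ for $i\in[2n+2]$. We claim that for almost every $(g_1,\dots,g_m,v_1,\dots,v_n)$, the functions $Q_1,\dots,Q_m$ can agree at all the $\xi_i$ only if $\|Q\|=0$. By (F2), one example suffices.

Take $v_l=2l\mu$ and $g_k=(2k-1)\mu$, with $\mu\to\infty$. For $k\le n+1$, let $V_k\subseteq\R^{2n+2}$ be the space of all possible value vectors of $Q_k$. It has dimension $2n$ by (F1). With $\rho_l=2(l-k)+1$, the exterior product of its natural basis is
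\[
\bigwedge_{l=1}^n\ \sum_{i<j}(\xi_j-\xi_i)\,e^{\mu\rho_l(\xi_i+\xi_j)}\ \bm e_i\wedge\bm e_j .
\]
A nonzero term of the expansion assigns disjoint pairs of points to $\rho_1,\dots,\rho_n$. Assign the remaining pair to the number $0$. By the strict rearrangement inequality, the exponent is largest for exactly one assignment, namely the one in which the pairs are consecutive and ordered like these $n+1$ distinct numbers. Exactly $k-1$ of the $\rho_l$ are negative, so the remaining pair is then $(\xi_{2k-1},\xi_{2k})$.

Thus $V_k$ converges to the subspace on which coordinates $2k-1$ and $2k$ vanish. These $n+1$ limits intersect in $\{\bm 0\}$. By compactness of the unit sphere, so do $V_1,\dots,V_{n+1}$ for large $\mu$. The common values of the $Q_k$ are then zero, and (F1) gives $\|Q\|=0$.

\medskip
\noindent\textbf{Step 4: Combining the groups.} Fix $g_1,\dots,g_m,v_1,\dots,v_n$ so that the conclusion of Step 3 holds, and so that the induction hypothesis holds at $(g_1,\dots,g_m)$ for the span of $\bm\omega_1,\dots,\bm\omega_{d_0}$. Let $\lambda\to\infty$. Equations \eqref{eq:PQ} with $i\le d_0$ give, uniformly over all solutions,
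\[
\|P\|=O(e^{\lambda\beta_{d_0}})\,\|Q\| .
\]
Multiply the equations with $i>d_0$ by $e^{-\lambda\beta_i}$. Since $\beta_i>\beta_{d_0}$, the last bound and \eqref{eq:tilt} yield
\[
(Q_k-Q_1)(\beta_i)=o(1)\,\|Q\|\qquad(k\le m,\ d_0<i\le D(K)).
\]
By Step 3, the left-hand sides form an injective linear function of the coefficients of the $Q_k$, and this function does not depend on $\lambda$. Hence $\|Q\|=0$ for large $\lambda$, and then $\|P\|=0$.

By (F2) applied to \eqref{eq:PQ}, for almost every $\bm g$ every solution of \eqref{eq:star} has $A_{kl}=0$ whenever $k\le m$. Permuting the indices completes the induction. \qed

\section*{Supplementary D: Proof of Theorem 2}

\noindent\textbf{Step 1: Proof of (i).} Write $\bm x_i=\bm X(:,j_i)$ and $\bm x_i'=\bm X(:,j_i')$. On the column space of $\bm X$, consider the invertible map
\[
\Phi=\bm M\diag\big(e^{\bm\gamma_1^T\bm\delta},\dots,e^{\bm\gamma_K^T\bm\delta}\big)\bm M^\dagger .
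\]
By \eqref{eq:logit} and \eqref{eq:pairs}, $\Phi\bm x_i=\kappa_i\bm x_i'$ for some $\kappa_i>0$. In particular, $\bm x_1',\dots,\bm x_K'$ are independent. In the notation of Algorithm~\ref{alg}, $\bm x_{K+1}=\sum_{i\le K}r_i\bm x_i$ with all $r_i\ne0$, and $\bm x'_{K+1}=\sum_{i\le K}r_i'\bm x_i'$. Applying $\Phi$ to the first identity gives $\kappa_i=\kappa_{K+1}r_i'/r_i$. Therefore
\[
\Phi\bm X_0=\kappa_{K+1}\,\bm X_1\diag(r_1'/r_1,\dots,r_K'/r_K).
\]
The same computation applies to any other solution, so its map is a multiple of $\Phi$. The eigenvalues of $\Phi$ are simple, and the basis vectors of either solution are eigenvectors. Hence they agree up to order and scaling, and they are the vectors computed by the algorithm.

\medskip
\noindent\textbf{Step 2: Sufficiency in (ii).} Since $\bm H$ has rank $K$, the slopes $\gamma_k$ are distinct. By (F1), any $K$ columns of $\bm H$ are independent. In an equally spaced design with $J\ge K+2$, consecutive points give $K+1$ pairs as in \eqref{eq:pairs}, so (i) applies.

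Now let $J\ge2K$, and let $\bm H'=\bm T\bm H$ be another solution, with parameters $a_k',b_j',\gamma_k'$. Each function
\[
F_k(z)=\sum_lT_{kl}\,e^{a_l-a_k'}\,e^{(\gamma_l-\gamma_k')z}
\]
equals $e^{b_j'-b_j}$ at $z_j$. The difference of two of them has at most $2K$ terms and at least $2K$ zeros, so all the $F_k$ coincide by (F1). Let $\mathcal S$ be their common nonempty set of exponents. The sumset $\mathcal S+\{\gamma_1',\dots,\gamma_K'\}$ has at least $|\mathcal S|+K-1$ elements and is contained in $\{\gamma_1,\dots,\gamma_K\}$. Hence $|\mathcal S|=1$, and each row of $\bm T$ has a single nonzero entry. That entry is positive because $\bm H$ and $\bm H'$ are positive.

\medskip
\noindent\textbf{Step 3: Necessity in (ii).} We may assume $J=K+1$; if $J=K$, add a design point and delete it afterwards. Increase the largest slope slightly, and call the resulting logit matrix $\tilde{\bm H}$. Any $K$ columns of $\bm H$, or of $\tilde{\bm H}$, are independent. The formula of Step 1, applied to the columns of these two matrices, gives a matrix $\bm T$ close to $\bm I$ that maps each column of $\bm H$ to a positive multiple of the corresponding column of $\tilde{\bm H}$. Then $\bm T\bm H$ is a logit matrix and $\bm M\bm T^{-1}>0$. The range of the slopes has changed, so this solution is not equivalent to $(\bm M,\bm H)$. \qed

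\end{document}
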